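# Atomic Decomposition for Arbitrary Finite-Energy Waveforms: Sparse Poisson Translations with Few Exceptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for continuous ℓ₁ minimization over shifted copies of a waveform usually require an auto-correlation that is absolutely summable across the shifts. We remove this requirement for random shifts. Take any nonzero real waveform of finite energy, and draw the shifts from a Poisson process of small intensity on the whole line. Almost surely, a small fraction of the shifts can be discarded so that every absolutely summable mixture on the rest is its own unique atomic decomposition, whatever its signs and amplitudes. If the discarded shifts do occur, the error is at most a multiple of their total amplitude. The admissible intensity is controlled by the energy of a band-limited auto-correlation and does not involve the number of terms. For a pseudorandom spectrum filling a fraction β of a unit band, we reach intensity of order β/log(2/β), and no set of shifts does better. Discarding cannot be avoided in general: if a bounded spectrum contains no interval, no minimal separation suffices.**

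## I. Introduction

Echoes in radar, ultrasound and communication channels are commonly modeled as mixtures

$$x(t)=\sum_j c_j\psi(t-\tau_j)\tag{1}$$

of shifted copies of a known waveform $\psi$. Tang and Recht [1] asked when (1) is the unique atomic decomposition of $x$, that is, the representation with least $\sum_j|c_j|$. They gave a separation condition that is independent of the number of terms. It requires integrable envelopes for the auto-correlation $K$ and its first three derivatives. Like the low-pass theory of [2] and the later work [3], [4], [5], their proof controls the interference between spikes by adding absolute values of correlations.

This approach says little when the spectrum of $\psi$ has many gaps, and gaps are what make decompositions non-unique. Three questions remain, and we address them for real waveforms and coefficients.

1) *Is there a guarantee for every waveform?* We show that for every nonzero $\psi\in L^2$, a Poisson process of small intensity $\rho$ almost surely has a subset on which every summable mixture is its unique atomic decomposition. The subset omits a fraction $O(\rho\log^5(1/\rho))$ of the points. The constant depends only on the measure of the spectrum in a fixed band.

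2) *Which feature of $K$ sets the density?* For Poisson shifts with a small exceptional fraction, $\int K^2$ takes the place of $\int|K|$. For pseudorandom bounded spectra the resulting density is optimal up to an absolute constant, including its logarithmic factor.

3) *Could separation alone do the same?* Not in general. For a band-limited waveform, some finite separation suffices if and only if the spectrum contains an interval.

Randomness has been used in related problems. In [5], [6] the measurements are random, and their number depends logarithmically on the size of the problem. For fixed finite dictionaries, [7], [8] treat random supports with random signs. Chen et al. obtain the Gaussian phase transition in that model under a delocalization condition [9], and treat all signs for randomly subsampled unitary matrices [10]. These finite results concern dictionaries whose coherence tends to zero as the dimension grows. Here the dictionary is fixed and continuous, it may have large sidelobes, and there may be infinitely many spikes.

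The closest precedent in spirit is the theorem of Bourgain and Tzafriri [11], which uses random selection and deletion to find a Riesz sequence of exponentials of positive density on any set of positive measure. That is an ℓ₂ statement and does not give ℓ₁ recovery. Our main step is an ℓ₁ sampling inequality. It starts from Talagrand's symmetrization and contraction argument [12] and trades the logarithm of the dimension for a sparse exceptional set.

Section II fixes the model. Section III states and proves the main theorem. Section IV proves the converse results, and Section V concludes.

## II. Signal Model and Problem Setup

Let $\psi\in L^2(\mathbb R)$ be real and nonzero, and write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The *spectrum* $S$ is the closed essential support of $\hat\psi$. It is symmetric and has positive measure. We choose the unit of time so that $|S\cap[-1,1]|>0$.

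Let $\mathcal B(\mathbb R)$ be the finite real Borel measures, with total variation norm $\|\cdot\|$. Model (1) reads $x=\psi*\mu$ with $\mu=\sum_jc_j\delta_{\tau_j}$. Since $\hat\nu$ is continuous for $\nu\in\mathcal B(\mathbb R)$, we have $\psi*\nu=0$ exactly when $\hat\nu=0$ on $S$.

Call a countable set $T$ *atomic* if every $\mu\in\mathcal B(\mathbb R)$ carried by $T$ is the unique solution of

$$\underset{\mu'\in\mathcal B(\mathbb R)}{\text{minimize}}\ \|\mu'\|\quad\text{subject to}\quad\psi*\mu'=\psi*\mu.\tag{2}$$

This covers all signs and amplitudes at once. The competitors $\mu'$ may be located anywhere.

Suppose the points of $T$ are more than $2$ apart. Put $I_\tau=[\tau-1,\tau+1]$ and $d(t)=\min\{1,\operatorname{dist}(t,T)\}$. As in [13], we measure an error $\nu$ by $\mathcal E_T(\nu)=M_0+M_1+M_2$, where

$$M_0=\sum_{\tau\in T}|\nu(I_\tau)|,\qquad M_1=\sum_{\tau\in T}\Big|\int_{I_\tau}(t-\tau)\,d\nu\Big|,\qquad M_2=\int d^2\,d|\nu|.$$

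These terms record errors in amplitude, errors in position, and stray mass. The sum is finite, and it vanishes only if $\nu=0$.

Throughout, $\Pi$ is a Poisson process on $\mathbb R$ of intensity $\rho\le1$. The density of a set $T$ is $\lim_{L\to\infty}|T\cap[-L,L]|/2L$. The letters $c,C$ denote positive absolute constants.

## III. Main Theorem

The interference at one spike from all the others has the form $\sum_j\pm K(\tau-\tau_j)$. Its absolute sum is about $\rho\int|K|$, while its typical size is about $(\rho\int K^2)^{1/2}$. Two things stand in the way of using the second estimate. The signs may be chosen after the shifts are known. Also, on an infinite line every unfavorable finite pattern eventually occurs.

*Assumption 1:* $K(t)=\int p(\omega)e^{i\omega t}d\omega$, where $p\in L^2$ is an even probability density that vanishes off $S\cap[-1,1]$.

This only selects a kernel and does not restrict $\psi$. If $\psi$ has unit energy, bounded $\hat\psi$ and $S\subset[-1,1]$, its auto-correlation qualifies. For any waveform we may take $p$ constant on $S\cap[-1,1]$. We call that choice the *flat kernel*.

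Write $K_i$ for the $i$th derivative of $K$, so that $|K_i|\le1$. Two numbers summarize the kernel:

$$W=\int K(t)^2dt\ \ge\pi,\qquad m=\inf_{t\ne0}\frac{1-|K(t)|}{\min\{1,t^2\}}.$$

The first is Woodward's time resolution constant [14]. For the flat kernel, $W=2\pi/|S\cap[-1,1]|$. The second is the margin by which $|K|$ stays below its peak. Letting $t\to0$ gives $2m\le\kappa_2:=-K_2(0)\le1$. Lemma 1 below shows that $m\ge cW^{-2}$ always holds.

Fix $\varepsilon\in(0,1]$ and set $\ell=\log(160/\varepsilon\rho)$.

*Assumption 2:* The mean spacing is large enough:

$$\frac1\rho\ \ge\ \frac{W\ell}{c_0^2m^4},\tag{3}$$

where $c_0\in(0,1)$ is a small absolute constant.

With $\gamma=c_0m^2/\ell$, define

$$\mathcal N=\{t:K_0(t)^2+K_1(t)^2>\gamma^2\},\qquad\mathcal C=\mathcal N+[-1/\gamma,1/\gamma].\tag{4}$$

The *cell* $\mathcal C$ is bounded, open and symmetric. It surrounds the main lobe and the large sidelobes, and it contains $[-2,2]$. A set $T$ is *resolved* if the cells $\tau+\mathcal C$, $\tau\in T$, are pairwise disjoint.

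**Theorem 1:** Under Assumptions 1 and 2, there is a random subset $D\subset\Pi$, stationary under integer shifts, for which the following hold almost surely. The density of $D$ is at most $\varepsilon\rho$, and every resolved set $T\subset\Pi\setminus D$ is atomic. Moreover, for every such $T$ and all $\mu,\mu'\in\mathcal B(\mathbb R)$ with $\|\mu'\|\le\|\mu\|$,

$$\mathcal E_T(\mu'-\mu)\le\frac C{m^2}\Big(|\mu|(\mathbb R\setminus T)+\sqrt{|T|/\varepsilon}\,\|K*(\mu'-\mu)\|_2\Big),\tag{5}$$

with the convention $\infty\cdot0=0$.

Discarding also the points whose cells overlap gives a statement with no further hypothesis.

**Corollary 1:** Let $\psi\in L^2$ be real and nonzero, let $K$ be as in Assumption 1, and let $\rho\le1/2$. Almost surely, $\Pi$ has an atomic subset that omits a fraction at most $CW^{22}\rho\log^5(1/\rho)$ of its points.

*Remark 1 (No separation):* The decoder does not know which points are omitted. Suppose the mixture uses all points of $\Pi\cap[-L,L]$, with amplitudes bounded by one. For a fixed waveform and small $\rho$, (5) shows that any solution of (2) has error $O(\rho\log^5(1/\rho))$ per spike as $L\to\infty$.

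*Remark 2 (Finite windows):* For an integer $L$, the set $D$ meets $[0,L)$ with probability at most $\varepsilon\rho L$. If $k=\rho L\ge1$ and (3) holds with $\varepsilon=k^{-2}$, then with probability at least $1-1/k$ every resolved subset of $\Pi\cap[0,L)$ is atomic.

*Remark 3 (Noise):* Suppose $\hat K\le B|\hat\psi|$ and the data contain noise of $L^2$ norm at most $\delta$. Relax the constraint in (2) by $\delta$. For a mixture on a resolved $k$-point subset of $\Pi\setminus D$, (5) bounds the error by $Cm^{-2}B\delta\sqrt{k/\varepsilon}$.

As an example, form $S$ by deleting from $[-1,1]$ a dense, open, symmetric set of very small measure. By Theorem 3 below, no minimal separation guarantees atomic decomposition. The flat kernel, however, is uniformly close to $\sin t/t$. By Theorem 2, 99% of a Poisson process whose intensity is an absolute constant forms an atomic set.

### A. Duality and Optimality Condition

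**Lemma 1:** Under Assumption 1, $m\ge1/(96W^2)$.

*Proof:* Fix $t\ne0$. Put $u=\min\{1,|t|\}$ and $a=1/(4W)$. The set of $\omega\in[-1,1]$ with $\operatorname{dist}(\omega t,\pi\mathbb Z)\le au$ is covered by at most $3\max\{1,|t|\}$ intervals of length $2au/|t|$. Its measure is therefore at most $6a$. Since $\int p^2=W/2\pi$, Cauchy–Schwarz shows that its $p$-mass is at most $1/2$. Off this set, $1-|\cos\omega t|\ge(au)^2/3$. Integrate against $p$. ∎

Fix a real, even Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ off $[-2,2]$. Poisson summation gives

$$\sum_{n\in\mathbb Z}\phi(n-t)e^{-i\omega n}=e^{-i\omega t}\quad(|\omega|\le1),\qquad\text{so}\qquad K_i(s-t)=\sum_nK_i(s-n)\phi(n-t).\tag{6}$$

We also use the Plancherel–Pólya inequality: if $f\in L^2$ has spectrum in $[-2,2]$, then

$$\sum_n\sup_{[n,n+1]}f^2\le C\|f\|_2^2.\tag{7}$$

For a bounded function $H$ and $v\in\ell_1(\mathbb Z)$, write $Hv(s)=\sum_nH(s-n)v_n$. For $i=0,1$, split $K_i$ into its peaks $P_i=K_i1_{\mathcal N}$ and its small sidelobes $H_i=K_i-P_i$. If $v_n=\int\phi(n-t)\,d\nu(t)$, then (6) gives

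$$K_i*\nu=P_iv+H_iv.\tag{8}$$

The next proposition is deterministic. It holds for any $\gamma\in(0,1/2]$ in (4).

**Proposition 1:** Let $T$ be resolved, $\|\mu'\|\le\|\mu\|$ and $\nu=\mu'-\mu$, with $v$ as above. Put $\mathcal E=\mathcal E_T(\nu)$, $\zeta=|\mu|(\mathbb R\setminus T)$ and $b=\sum_{i=0}^1\sum_{\tau\in T}|P_iv(\tau)|$. Then

$$\|v\|_1\le C\mathcal E,\qquad\mathcal E\le Cm^{-2}(b+\gamma\mathcal E+\zeta).$$

*Proof:* By Taylor's formula,

$$\Big|\int f\,d\nu\Big|\le\mathcal E\quad\text{if }|f|\le1\text{ on }\mathbb R\text{ and }|f'|,|f''|\le1\text{ on each }I_\tau.\tag{9}$$

Applying this to a multiple of $\sum_n\operatorname{sign}(v_n)\phi(n-t)$ proves the first claim.

Fix $i\in\{0,1\}$ and signs $\alpha_\tau=\pm1$. Define a dual function by $Q(t)=\alpha_\tau K_i(\tau-t)$ on $\tau+\mathcal C$, and $Q=0$ outside the cells. Compare it with

$$\tilde Q(t)=\sum_nz_n\phi(n-t),\qquad z_n=\sum_{\tau\in T}\alpha_\tau P_i(\tau-n).$$

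Each $z_n$ has at most one nonzero term. Also $|\int\tilde Q\,d\nu|=|\sum_\tau\alpha_\tau P_iv(\tau)|\le b$.

Let $t\in\tau+\mathcal C$ and expand $Q$ by (6). If $|n-t|\le1/\gamma$, then $n\notin\tau'+\mathcal N$ for every $\tau'\ne\tau$, because the cells are disjoint. For such $n$, the coefficients of $\phi(n-t)$ in $Q$ and $\tilde Q$ differ by at most $\gamma$. For other $n$ they differ by at most $2$. Since $\phi$ is Schwartz, $Q-\tilde Q$ and its first two derivatives are at most $C\gamma$ in modulus at $t$.

If $t$ lies in no cell, then $z_n=0$ for $|n-t|\le1/\gamma$, so $|\tilde Q(t)|\le C\gamma$. By (9),

$$\Big|\int Q\,d\nu\Big|\le b':=b+C\gamma\mathcal E.$$

We use this bound three times, taking $\operatorname{sign}0=1$. First let $i=0$ and $\alpha_\tau=\operatorname{sign}\mu(\{\tau\})$. Then $|Q|\le1-md^2$, so

$$\|\mu\|\ge\|\mu'\|\ge\int Q\,d\mu'+m\int d^2\,d|\mu'|\ge\|\mu\|-2\zeta-b'+m(M_2-\zeta).$$

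Hence $mM_2\le b'+3\zeta$.

Next let $i=0$ and $\alpha_\tau=\operatorname{sign}\nu(I_\tau)$. Since $|K(t)-1|\le t^2/2$, we get $M_0\le b'+M_2$.

Finally let $i=1$ and $\alpha_\tau=\operatorname{sign}\int_{I_\tau}(t-\tau)\,d\nu$. Since $|K_1(-t)-\kappa_2t|\le t^2/2$, we get $\kappa_2M_1\le b'+M_2$. The three bounds and $\kappa_2\ge2m$ prove the second claim. ∎

When $\psi*\nu=0$, (8) gives $P_iv=-H_iv$. It therefore remains to show that $H_iv$ has small ℓ₁ norm on $T$.

### B. Construction of the Exceptional Set

In this subsection $\Lambda\ge e$, $\ell=\log\Lambda$, and $H$ is any real Borel function with

$$\sup|H|\le\frac1{5\ell},\qquad\rho\|H\|_2^2\le\frac1{25\ell}.\tag{10}$$

We treat one range of amplitudes at a time, using

$$F(t)=\min\{t^2,|t|,\Lambda\},\qquad\Theta(t)=\min\{\Lambda t^2,|t|,\Lambda|t|^{1/2}\},$$

$$\Psi(v)=\sum_n\Theta(v_n)+\rho\int_{\mathbb R}F(Hv(s))\,ds.$$

The function $F$ is $2$-Lipschitz. Both $F$ and $\Theta$ are nondecreasing, concave and subadditive as functions of $t^2$.

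A *window* is an interval $I=[a,a+N)$ with integer endpoints. A finite set $B\subset I$ is *bad in $I$* if some $v$ supported in $I\cap\mathbb Z$ satisfies

$$|Hv|>1\text{ on }B\qquad\text{and}\qquad\sum_{\tau\in B}F(Hv(\tau))>160\,\Psi(v).$$

Such a set is also bad in every larger window. All conditions and suprema below can be tested on countable dense sets of vectors $v$, so they are measurable.

We need two standard inequalities.

- *Contraction* [15, Thm. 11.6]. For independent uniform signs $\xi_j$, $2$-Lipschitz functions $f_j$ and a bounded set of vectors $z$, we have $\mathbb E\sup_z\sum_j\xi_jf_j(z_j)\le2\,\mathbb E\sup_z\sum_j\xi_jz_j$.
- *Concentration* [15, Thm. 6.12]. If $Z=\sup_f\sum_jf(\tau_j)$ for independent $\tau_j$ and a countable class of functions $0\le f\le1$, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$. The same holds for a Poisson process on a window, which is a limit of binomial processes.

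**Lemma 2:** Let $I$ be a window of length $N$. Outside an event of probability at most $\sum_{j\ge0}\exp(-2^jN/\Lambda^2)$, any pairwise disjoint subsets of $\Pi$ that are bad in $I$ contain at most $80N/\Lambda$ points in total.

*Proof:* All vectors in this proof are supported in $I\cap\mathbb Z$. Fix $R\ge N/\Lambda$ and consider the vectors with $\Psi(v)\le R$. Write $v=\Lambda^2q+r$, where $q_n$ is $v_n/\Lambda^2$ rounded toward zero. Then $|r_n|\le\min\{|v_n|,\Lambda^2\}\le\Theta(v_n)+1/\Lambda$ and $\Lambda^2|q_n|^{1/2}\le\Theta(v_n)$. Thus

$$\|r\|_\infty\le\Lambda^2,\qquad\|r\|_1\le2R,\qquad\Lambda\sum_n|q_n|^{1/2}\le R/\Lambda.$$

The number of possible vectors $q$ is therefore at most

$$e^{R/\Lambda}\Big(\sum_{j\in\mathbb Z}e^{-\Lambda|j|^{1/2}}\Big)^N\le e^{R/\Lambda}(1+4/\Lambda^2)^N\le e^{5R/\Lambda}.\tag{11}$$

Fix $q$. Let $Z_q$ be the supremum of $\sum_{\tau\in\Pi\cap I}F(Hv(\tau))$ over the vectors $v$ with this $q$ and with $\Psi(v)\le R$. Each of these sums has mean at most $R$.

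Subtract the same sum over an independent copy of $\Pi$. The two copies together form a Poisson process $\Pi_2$ on $I$ of intensity $2\rho$, marked by independent uniform signs $\xi_\tau$. Jensen's inequality and contraction, applied to the functions $z\mapsto F(\Lambda^2Hq(\tau)+z)$, give

$$\mathbb EZ_q\le R+2\,\mathbb E\sup_r\sum_ny_nr_n,\qquad y_n=\sum_{\tau\in\Pi_2}\xi_\tau H(\tau-n).$$

By (10) and the bound $\cosh u-1\le u^2$ for $|u|\le1$,

$$\mathbb Ee^{\pm5\ell y_n}\le\exp\Big(2\rho\int(\cosh(5\ell H)-1)\Big)\le\Lambda^2.$$

It follows that $\mathbb E(|y_n|-1)_+\le(5\ell)^{-1}\mathbb Ee^{5\ell(|y_n|-1)}\le\Lambda^{-3}$. Moreover,

$$\sum_ny_nr_n\le\|r\|_1+\Lambda^2\sum_n(|y_n|-1)_+.$$

Hence $\mathbb EZ_q\le R+2(2R+N/\Lambda)\le7R$.

Since $0\le F\le\Lambda$, concentration gives $\mathbb Ee^{Z_q/\Lambda}\le e^{14R/\Lambda}$. Combined with (11), this yields $\mathbb P(\max_qZ_q>20R)\le e^{-R/\Lambda}$. Take a union bound over $R=2^jN/\Lambda$, $j\ge0$. Outside an event of the stated probability,

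$$\sum_{\tau\in\Pi\cap I}F(Hv(\tau))\le40\,\Psi(v)+20N/\Lambda\qquad\text{for all }v.\tag{12}$$

Assume (12). Let $B_1,B_2,\dots\subset\Pi$ be disjoint and bad in $I$, with witnesses $v^{(1)},v^{(2)},\dots$. Put

$$X=\sum_j\sum_{\tau\in B_j}F(Hv^{(j)}(\tau))\ \ge\ \sum_j|B_j|.$$

Let $v=\sum_j\xi_jv^{(j)}$ with new independent signs. At a point $\tau\in B_j$, we have $|Hv(\tau)|\ge|Hv^{(j)}(\tau)|$ with probability at least $1/2$. Concavity and subadditivity in $t^2$ give $\mathbb E_\xi\Psi(v)\le\sum_j\Psi(v^{(j)})\le X/160$. Averaging (12) over the signs gives $X/2\le X/4+20N/\Lambda$. ∎

**Lemma 3:** Under (10), there is a random set $D\subset\Pi$, stationary under integer shifts, with the following almost sure properties. Its density is at most $80/\Lambda$. For every finite $J\subset\Pi\setminus D$, every $v\in\ell_1(\mathbb Z)$ and every splitting $Hv=f+h$ with $f\in L^1$ and $h\in L^2$,

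$$\sum_{\tau\in J}|Hv(\tau)|\le C\Big(\|v\|_1+\rho\|f\|_1+\sqrt{\Lambda\rho|J|}\,\|h\|_2\Big).\tag{13}$$

*Proof:* We remove points in stages $s=1,2,\dots$. At stage $s$, tile the line by windows of length $s$, with an independent offset uniform on $\{0,\dots,s-1\}$. In each window, remove the lexicographically first bad set of remaining points, and repeat until none is left. Let $D_s$ be the points removed up to stage $s$, and let $D=\bigcup_sD_s$. These sets are jointly stationary under integer shifts.

Each point of $D_s\cap[-L,L)$ lies in a removed set that is bad in $[-L-s,L+s)$, and the removed sets are disjoint. Lemma 2 and the Borel–Cantelli lemma show that $D_s$ has density at most $80/\Lambda$. By the ergodic theorem, this density is the conditional expectation of $|D_s\cap[0,1)|$ given the invariant σ-field. Monotone convergence gives the same bound for $D$.

Almost surely every window lies inside a tile at some stage. So no subset of $\Pi\setminus D$ is bad in any window, and

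$$\sum_{\tau\in J:\ |Hv(\tau)|>1}F(Hv(\tau))\le160\,\Psi(v)\tag{14}$$

for all finitely supported $v$. This extends to $v\in\ell_1$ by truncation. Indeed, the images under $H$ converge uniformly and in $L^2$, and $|F(s)-F(t)|\le|s^2-t^2|$.

Apply (14) to $v/u$ and integrate over $u>u_0$, where $u_0>0$. For $t\ge0$, direct computation gives

$$\int_{u_0}^\infty F(t/u)1_{\{u<t\}}\,du\ge(1+\ell)t-\Lambda u_0,\qquad\int_0^\infty\Theta(t/u)\,du=3(1+\ell)t,$$

$$\int_{u_0}^\infty F(t/u)\,du\le\min\{(2+\ell)t,\ t^2/u_0\}.$$

Use $F(s+t)\le2F(s)+2F(t)$ to separate $f$ from $h$, and divide by $1+\ell$. We obtain

$$\sum_{\tau\in J}|Hv(\tau)|\le C\big(\|v\|_1+\rho\|f\|_1+\rho\|h\|_2^2/u_0\big)+\Lambda u_0|J|.$$

Taking the infimum over $u_0$ proves (13). ∎

### C. Proof of Theorem 1

Put $\Lambda=160/\varepsilon\rho$, so that $\ell=\log\Lambda$. Put $\eta=5\gamma\ell=5c_0m^2$. Assumption 2 says that $\rho W\le\gamma^2\ell$.

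We have $|H_i|\le\gamma$ and $\|H_i\|_2^2\le W$, so both $H_0/\eta$ and $H_1/\eta$ satisfy (10). Let $D$ be the union of the two sets given by Lemma 3, built with the same offsets. Its density is at most $160/\Lambda=\varepsilon\rho$.

Chebyshev's inequality gives $|\mathcal N|\le2W/\gamma^2$. Therefore

$$\rho\|P_i\|_1\le\rho\sqrt{|\mathcal N|W}\le\sqrt2\,\rho W/\gamma\le\eta.$$

Let $T\subset\Pi\setminus D$ be resolved, and use the notation of Proposition 1. By (8), $H_iv=-P_iv+K_i*\nu$. Here $\rho\|P_iv\|_1\le\eta\|v\|_1$ and $\|K_i*\nu\|_2\le\|K*\nu\|_2$.

For finite $J\subset T$, bound $\sum_J|H_iv|$ by Lemma 3. Bound $\sum_J|K_i*\nu|$ by (7) and Cauchy–Schwarz. Letting $J$ exhaust $T$ gives

$$b\le C\eta\|v\|_1+C\sqrt{|T|/\varepsilon}\,\|K*\nu\|_2.$$

Since $\gamma\le\eta$, Proposition 1 yields

$$\mathcal E\le Cc_0\,\mathcal E+Cm^{-2}\big(\zeta+\sqrt{|T|/\varepsilon}\,\|K*\nu\|_2\big),$$

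where $C$ does not depend on $c_0$. Choosing $c_0\le1/(2C)$ proves (5).

If $\mu$ is carried by $T$ and $\psi*\nu=0$, then $\zeta=0$ and $K*\nu=0$. So $\nu=0$, and $T$ is atomic. ∎

*Proof of Corollary 1:* Take $\varepsilon=\rho$, so that $\ell\le C\log(1/\rho)$. If the claimed fraction is at least one, there is nothing to prove. Otherwise (3) holds by Lemma 1, provided the constant in the corollary is large enough.

Remove $D$ and every point whose cell meets the cell of another point of $\Pi$. By ergodicity, the latter points form a fraction at most $\rho|\mathcal C+\mathcal C|$. By (7), $\mathcal N$ meets at most $CW/\gamma^2$ of the intervals $[n,n+1]$. Lemma 1 then gives

$$|\mathcal C+\mathcal C|\le CW^2\gamma^{-5}\le CW^{22}\ell^5.$$

The remaining set is resolved, and so it is atomic. ∎

## IV. Converse Results

In this section $S\subset[-1,1]$. By (6), the measure $\delta_s-\delta_t$ produces the same signal as

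$$\sum_n\big(\phi(n-s)-\phi(n-t)\big)\delta_n,\qquad\text{whose norm is at most }C|s-t|.\tag{15}$$

Atomic sets are therefore $c$-separated. For such waveforms, the fraction omitted in Corollary 1 is at least $c\rho$. Its dependence on $\rho$ is thus correct up to logarithms.

### A. The Optimal Density for Pseudorandom Spectra

Write $\operatorname{sinc}t=\sin t/t$. We call $S$ pseudorandom if its flat kernel is close to that of the full band, in the sense of (16).

**Theorem 2:** There are absolute constants $c_1,C>0$ with the following property. Let $S\subset[-1,1]$ have flat kernel $K$, so that $W=2\pi/|S|$, and suppose

$$\sup_t|K(t)-\operatorname{sinc}t|\le c_1W^{-3}.\tag{16}$$

(a) A Poisson process of intensity $c_1/(W\log W)$ almost surely has an atomic subset containing 99% of its points.

(b) Every atomic set has at most $CL/(W\log W)$ points in each interval of sufficiently large length $L$.

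Counting degrees of freedom in the manner of Landau [16] suggests only a bound of order $1/W$. Part (b) shows that the logarithm in (3) is needed.

Spectra satisfying (16) exist with arbitrarily large $W$. Fix $r$ and take a large prime $q\equiv1\pmod{2r}$. Let $S$ be the union of the intervals $[(2j-1)/q,(2j+1)/q]$ over the nonzero $r$th power residues $j$ with $|j|<q/2$. Then $W\approx\pi r$, and Gauss sum estimates bound the left side of (16) by $Crq^{-1/2}\log q$.

*Proof of (a):* The difference $K-\operatorname{sinc}$ vanishes to second order at $0$. By Bernstein's inequality, its first two derivatives also obey the bound in (16). Since $1-|\operatorname{sinc}t|\ge\min\{1,t^2\}/7$, we have $m\ge1/8$ when $c_1$ is small.

Take $\varepsilon=1/200$, so that $\ell\le C\log(1/c_1)\log W$. For small $c_1$, (3) holds and $\gamma\ge3c_1W^{-3}$. The latter inequality gives $\mathcal C\subset[-C/\gamma,C/\gamma]$. Overlapping cells therefore cost a fraction at most $C\rho\ell\le Cc_1\log(1/c_1)\le1/200$. Apply Theorem 1. ∎

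*Proof of (b):* We give the spikes Gaussian amplitudes and construct a cheaper representation.

Let $S_L=S+[-1/L,1/L]$. Since $S$ is compact, $|S_L|\to|S|$, and the flat kernels converge uniformly. From now on, $K$ and $W$ refer to the uniform density on $S_L$. For large $L$ we have $W\ge3$ and $|K-\operatorname{sinc}|\le W^{-3}$, and $W\log W$ has changed by a factor of at most $2$. The orthogonal projection onto functions with spectrum in $S_L$ is $\mathsf Pf=K*f/W$.

After a translation, let $\tau_1,\dots,\tau_k\in[0,L]$ belong to the atomic set. We may assume $k\ge L/W^2$. Let $g_j$ be independent standard Gaussians, and put

$$X(t)=\sum_jg_jK(t-\tau_j),\qquad\Gamma(s,t)=\mathbb EX(s)X(t).$$

The covariance operator $\Gamma$ has trace $kW$. By (7), the separation of the $\tau_j$, and $\hat K\le W$, its norm is at most $CW^2$. Hence $\iint\Gamma^2\le CkW^3$.

Set $a^2=\frac12\log W$, $\sigma(t)^2=\Gamma(t,t)+kW/L$ and $\theta(t)=a/\sigma(t)$. Define

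$$Y(t)=\frac{e^{-\theta(t)^2\Gamma(t,t)/2}\sinh(\theta(t)X(t))}{\theta(t)},\qquad V=Y-X.$$

The Gaussian moment generating function gives $\mathbb E|Y(t)|\le\sigma(t)/a$. With $z=\theta(s)\theta(t)\Gamma(s,t)$, it also gives

$$\mathbb EV(s)V(t)=\frac{\sinh z-z}{\theta(s)\theta(t)}.$$

Since $|z|\le a^2$ and $|\sinh z-z|\le z^2e^{|z|}$,

$$|\mathbb EV(s)V(t)|\le a^2\sqrt W\,\frac{\Gamma(s,t)^2}{\sigma(s)\sigma(t)}.$$

In particular, $\mathbb E\|V\|_2^2\le a^2\sqrt W\,kW$.

In the identity $\|\mathsf PV\|_2^2=\langle K*V,V\rangle/W$, split $K$ into $\operatorname{sinc}$ and $K-\operatorname{sinc}$. Convolution with $\operatorname{sinc}$ has norm $\pi$. Therefore

$$\mathbb E\|\mathsf PV\|_2^2\le\frac{a^2\sqrt W}W\Big(\pi kW+W^{-3}\frac{CkW^3}{kW/L}\Big)\le Ca^2\sqrt W\,k.$$

The function $(Y-\mathsf PV)/W=(X+V-\mathsf PV)/W$ has the same Fourier transform on $S_L$ as $\sum_jg_j\delta_{\tau_j}$. Multiply both by $\chi(t)=2\operatorname{sinc}^2(t/2L)$. This function has spectrum in $[-1/L,1/L]$, is at least $1$ on $[0,L]$, and satisfies $\|\chi\|_1+\|\chi\|_2^2\le CL$.

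We obtain two finite measures whose transforms agree on $S$. The one carried by the atomic set cannot have the larger norm. Taking expectations,

$$\sqrt{2/\pi}\,k\le\frac1W\Big(\frac1a\int\chi\sigma+\|\chi\|_2\,\mathbb E\|\mathsf PV\|_2\Big)\le C\sqrt{\frac{kL}W}\Big(\frac1a+\frac a{W^{1/4}}\Big)\le C\sqrt{\frac{kL}{W\log W}}.$$

Hence $k\le CL/(W\log W)$. ∎

### B. When Separation Alone Suffices

The positive half of the next theorem is in the spirit of [1], [2]. The negative half uses arithmetic progressions, which are a known obstruction for Riesz sequences [17].

**Theorem 3:** Let $S\subset[-1,1]$. If $S$ contains an interval, there is a finite $\Delta$ such that every $\Delta$-separated set is atomic. If $S$ contains no interval, then for every $\Delta>0$ some finite arithmetic progression of step $\Delta$ is not atomic, and neither is any sufficiently small perturbation of it.

*Proof:* In the first case, choose a Schwartz kernel $K$ in Assumption 1. Use (4) with $\gamma=cm^2$ and $c$ small. For large $\Delta$, every $\Delta$-separated set $T$ is resolved and satisfies $\sup_n\sum_{\tau\in T}|H_i(\tau-n)|\le2\gamma$. If $\psi*\nu=0$, then (8) gives $b\le4\gamma\|v\|_1$. Proposition 1 with $\zeta=0$ now forces $\nu=0$.

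In the second case, $S+(2\pi/\Delta)\mathbb Z$ is closed, symmetric and nowhere dense. So some nonzero, smooth, real, even function of period $2\pi/\Delta$ vanishes on $S$. It is the Fourier transform of a finite real measure $\nu$ on $\Delta\mathbb Z$, and $\psi*\nu=0$.

Let $\mu$ be the restriction of $\nu$ to a finite progression that carries more than half of $\|\nu\|$. Then $\mu-\nu$ produces the same signal as $\mu$ and has strictly smaller norm. By (15), a strictly cheaper representation persists when the points are moved slightly. ∎

In the second case, take $\Delta$ larger than the diameter of $\mathcal C$. A Poisson process of any intensity contains disjoint, resolved, non-atomic copies of these perturbed progressions with positive frequency. For such waveforms, the set $D$ in Theorem 1 must therefore have positive density.

## V. Conclusions

For sparse Poisson translations, atomic decomposition needs no decay or incoherence assumption on the waveform, once a small fraction of the translations is excepted. The guarantee holds for all signs and amplitudes and for infinitely many terms. Its density is optimal up to a constant for pseudorandom bounded spectra, and the exceptional set is unavoidable when a bounded spectrum contains no interval.

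We have not optimized the powers of $m$ in (3) or of $W$ in Corollary 1, and we have not treated subsampled observations. We also do not know whether, for every waveform, each separated set can be split into finitely many atomic sets.
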